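\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{xspace}

\newcommand{\pdg}{\textsc{PD\textsuperscript{2}Greedy}\xspace}
\newcommand{\alg}{\textsc{GibbsGreedy}\xspace}
\newcommand{\V}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\textnormal{OPT}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nD}[1]{\|#1\|_D}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Optimally Smooth Differentiable Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To train a model through a submodular maximization algorithm, one needs the output distribution to vary smoothly with the function being maximized. Tschiatschek, Sahin and Krause achieved this by smoothing the double greedy algorithm, which preserves the approximation ratio $\frac12$ up to an additive error. We determine how small this error can be. Suppose that the log-likelihood of every output must be $\frac1t$-Lipschitz in the function values. On $n$ items, smoothed double greedy then has error $\Theta(n^2t)$. We give a differentiable algorithm with ratio exactly $\frac12$ and error $O(nt)$ that runs in expected time polynomial in $n$. We also show that error $\Omega(nt)$ is unavoidable, even with unlimited computation. In particular, unconstrained submodular maximization has an efficient algorithm with pure differential privacy, the optimal ratio, and additive error of the optimal order.
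\end{abstract}

\section{Introduction}

Recommendation and summarization systems often predict a set by maximizing a learned submodular function. If the maximization algorithm is randomized and its output probabilities are differentiable, the function can be fitted by gradient ascent on the likelihood of the observed sets. Smoothness of this likelihood has a cost, because an algorithm that reacts gently to its input cannot always pick a good set.

Tschiatschek, Sahin and Krause~\cite{tsk} quantified this cost for non-negative submodular functions $f$ on $n$ items. Their algorithm \pdg smooths each decision of double greedy~\cite{bfns} at a temperature $\tau$. Their main theorem (Theorem~1 in~\cite{tsk}) says that its output $X$ satisfies
\begin{equation}
\E f(X)\ge \tfrac12 f(\opt)-\tfrac{\log 2}{2}\,n\tau. \label{eq:tsk}
\end{equation}
The temperature controls one decision, whereas the likelihood is a product over $n$ decisions. Its logarithm therefore has Lipschitz constant $\Theta(n/\tau)$, and Lipschitz constant $1/t$ costs an error of order $n^2t$. Sampling $S$ with probability proportional to $e^{f(S)/2t}$ has error only $O(nt)$, but requires exponentially many function evaluations~\cite{fmv}.

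We show that an efficient algorithm can have error $O(nt)$ with no loss in the ratio. The paper contributes the following:
\begin{enumerate}
\itemsep0em
\item A polynomial-time differentiable algorithm with ratio $\frac12$ and error $O(nt)$. At equal smoothness, this improves~\eqref{eq:tsk} by a factor of order $n$. The bound has no logarithmic factors and does not depend on the scale of $f$.
\item A matching lower bound $\Omega(nt)$ for all algorithms.
\item A lower bound $\Omega(n^2t)$ for \pdg, so that no sharper analysis of that algorithm can give our result.
\end{enumerate}

\section{Notation \& Problem Setting}

{\bfseries Notation.}
Let $\V=\{1,\dots,n\}$, and let $\cF$ be the convex cone of non-negative submodular functions on $2^\V$. We write $\opt$ for a maximizer of $f$ and $\|f\|_\infty=\max_S|f(S)|$. The multilinear extension $F(x)$ is the expected value of $f$ on a set that contains each item $i$ independently with probability $x_i$. By submodularity, all entries of $\nabla^2F$ are non-positive, so $\nabla F(x)\ge\nabla F(y)$ for $x\le y$. Products, squares and inequalities of vectors are coordinatewise. A scalar in place of a vector denotes a constant vector.

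\medskip\noindent{\bfseries Problem setting.}
Let $P_f(S)$ be the probability that an algorithm returns $S$ on input $f$. The algorithm is \emph{$t$-smooth} if every $P_f(S)$ is positive and continuously differentiable in $f\in\cF$, and
\begin{equation}
|\log P_f(S)-\log P_{f'}(S)|\le \|f-f'\|_\infty/t\qquad\text{for all } f,f'\in\cF,\ S\subseteq\V. \label{eq:smooth}
\end{equation}
Condition~\eqref{eq:smooth} is the $(\ell_\infty,D_\infty)$-Lipschitz property of~\cite{epasto}. For a differentiable model $h_\theta\in\cF$, it bounds the gradient of each term in the training objective of~\cite{tsk}:
\[
\|\nabla_\theta\log P_{h_\theta}(S)\|\le \tfrac1t\max_{S'}\|\nabla_\theta h_\theta(S')\|.
\]
We seek a $t$-smooth algorithm with $\E f(X)\ge\frac12f(\opt)-\epsilon$ for the smallest possible $\epsilon$. Function evaluations, real arithmetic (including $\exp$ and $\log$) and uniform random draws have unit cost.

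\medskip\noindent{\bfseries Smoothed double greedy.}
\pdg starts with $X=\emptyset$ and $Y=\V$. For $i=1,\dots,n$ it computes $a=f(X+i)-f(X)$ and $b=f(Y-i)-f(Y)$. It adds $i$ to $X$ with probability $g(a,b)$ and otherwise deletes $i$ from $Y$. The sigmoid and softplus link functions of~\cite{tsk} are
\[
g_3(a,b)=\frac1{1+e^{(b-a)/\tau}},\qquad
g_4(a,b)=\frac{\log(1+e^{a/\tau})}{\log(1+e^{a/\tau})+\log(1+e^{b/\tau})}.
\]
Guarantee~\eqref{eq:tsk} is for $g_4$. For both links, the partial derivatives of $\log g$ and $\log(1-g)$ are at most $1/\tau$ in absolute value. For $g_4$ this follows from $\log(1+x)\ge x/(1+x)$. Replacing $f$ by $f'$ changes $a$ and $b$ by at most $2\|f-f'\|_\infty$ each, so \pdg is $\frac{\tau}{4n}$-smooth.

\medskip\noindent{\bfseries Our approach---deciding all items together.}
We replace the $n$ decisions by a constant expected number of draws from Gibbs densities on a cube. Each potential is a linear combination of values of $f$ with bounded total weight. The smoothness of a draw then does not depend on $n$.

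\section{Optimally Smooth Unconstrained Maximization}

The core of our method is \alg, shown in Algorithm~\ref{alg:main}. Fix a sufficiently small absolute constant $\alpha\in(0,\frac1{20}]$, and put $\beta=\frac{1+\alpha}4$ and $\gamma=1+\alpha^2$. Let $\rho$ be a random variable with density $\alpha\rho^{\alpha-1}$ on $(0,1]$. Note that $\E\rho\le\alpha$. For a point $z\in[-1,1]^n$ and a center $m\in[-\gamma,\gamma]^n$, define
\[
d=z-m,\qquad u=d/8,\qquad v_\rho=v_\rho(m,z)=\rho u+(1-\rho)\beta z .
\]
The potentials are built from
\[
H(v,v')=\frac12\int_0^1 s^{\alpha-1}\Big[F\big(s(\tfrac12+v)\big)+F\big(1-s(\tfrac12-v')\big)\Big]\,ds
\]
by setting
\begin{equation}
\Phi_m(z)=\E_\rho\bigg[\frac{H(v_\rho,v_\rho)}{\rho/8+(1-\rho)\beta}\bigg]+8\alpha H(u,u)
-\frac\beta\alpha H\Big(\frac m4+\alpha z^2,\frac m4-\alpha z^2\Big)-\frac{H(\alpha d^2,-\alpha d^2)}{2\alpha^2}. \label{eq:phi}
\end{equation}
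All arguments of $H$ in~\eqref{eq:phi} lie in $\cK=[-\frac13,\frac13]^n$.

\begin{algorithm}[h]
\caption{\alg}\label{alg:main}
\begin{algorithmic}
\Require Function $f\in\cF$, smoothness parameter $t>0$
\State Draw $J\ge1$ with $\Pr[J=j]=w_j:=(\gamma-1)\gamma^{-j}$, and set $z_0\gets0$
\For{$j=1,\dots,J$}
\State $m_j\gets\gamma z_{j-1}$ and $t_j\gets 2j(j+1)\,t/\alpha^3$
\State Draw $z_j\in[-1,1]^n$ with density proportional to $\exp(\Phi_{m_j}(z)/t_j)$
\EndFor
\State Draw $\rho$ and set $x\gets\frac12+v_\rho(m_J,z_J)$
\State \Return a set $X$ containing each item $i$ independently with probability $x_i$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:main}
\alg satisfies~\eqref{eq:smooth}, the densities of its draws $z_j$ are log-concave, and $\E f(X)\ge\frac12f(\opt)-\gamma^2\alpha^{-7}nt$.
\end{proposition}

Carrying out these draws with evaluations of $f$ leads to the main theorem.

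\begin{theorem}\label{thm:main}
There are an absolute constant $K$ and an algorithm with the following properties. For every $t>0$, it is $t$-smooth. On every $f\in\cF$, its expected running time is bounded by a polynomial in $n$ alone, and its output satisfies
\[
\E f(X)\ge\tfrac12f(\opt)-Knt .
\]
\end{theorem}

The proofs are in Appendices~\ref{app:gibbs} and~\ref{app:impl}, and we outline them here. A Gibbs sample at temperature $t$ satisfies the first-order optimality condition for its potential up to $nt$ in expectation. We therefore want this condition to imply a $\frac12$-approximation. The double greedy analysis along straight paths~\cite{en,qa} gives such a condition for a vector field, but this field is not a gradient. Moreover, the path averages of $\nabla F$ that it uses have antiderivatives with weight $ds/s$, whose total mass is infinite.

We start the paths at a random time, which replaces this weight by the integrable weight $s^{\alpha-1}ds$. A boundary inequality accounts for the skipped part of the paths without any loss in the ratio. The first three terms of~\eqref{eq:phi} reproduce the resulting field up to second-order errors. The fourth term makes the potential concave and, together with the slack of double greedy, absorbs these errors. The remaining terms cancel between consecutive rounds.

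\medskip\noindent{\bfseries Efficient sampling.}
A small sampling error does not by itself preserve~\eqref{eq:smooth}. We show that the error of a suitable Markov chain is also Lipschitz in $f$, with a tiny constant. The chain takes time polynomial in $n$ and $f(\opt)/t$. When $f(\opt)/t$ is very large, guessing one item of $\opt$ gains enough to pay for the error of \pdg. A smooth combination of the two cases gives Theorem~\ref{thm:main}.

\medskip\noindent{\bfseries Connection to differential privacy.}
Suppose that changing one data record changes each value of $f$ by at most $\Delta$. With $t=\Delta/\varepsilon$, Theorem~\ref{thm:main} gives an $\varepsilon$-differentially private algorithm with ratio $\frac12$ and error $O(n\Delta/\varepsilon)$. The function need not be a sum of per-record functions.

\section{On the Relation Between Smoothness and Accuracy}

Any constant ratio above $\frac12$ needs exponentially many evaluations~\cite{fmv}. Scaling $f$ shows that an additive error does not change this. The error in Theorem~\ref{thm:main} is optimal as well.

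\begin{theorem}\label{thm:lower}
Let $n\ge3$. For every $t$-smooth algorithm, regardless of its running time, some $f\in\cF$ satisfies $\E f(X)\le\frac12f(\opt)-\lfloor n/3\rfloor\,t/144$. This holds even if~\eqref{eq:smooth} is weakened to $\mathrm{TV}(P_f,P_{f'})\le\|f-f'\|_\infty/t$, where $\mathrm{TV}$ is total variation distance.
\end{theorem}

No choice of temperature brings \pdg close to this bound.

\begin{theorem}\label{thm:pdg}
Let $n\ge2$. If \pdg with link $g_3$ or $g_4$ is $t$-smooth, then some $f\in\cF$ satisfies $\E f(X)\le\frac12f(\opt)-\lfloor n/2\rfloor\,nt/240$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Related Work}

Following~\cite{tsk}, Sakaue~\cite{sakaue} proved guarantees for smoothed greedy algorithms on monotone functions under constraints. Epasto et al.~\cite{epasto} found optimal tradeoffs between accuracy and smoothness for selection from an explicit list. Condition~\eqref{eq:smooth} also underlies the exponential mechanism~\cite{mt}. For general functions of bounded sensitivity, the private greedy algorithms of~\cite{mitrovic} have error quadratic in the solution size under pure privacy. Nearly linear error is known for constrained problems whose objective is a sum of bounded per-record submodular functions~\cite{gupta,cnz,ghazi}. We know of no earlier polynomial-time algorithm that satisfies~\eqref{eq:smooth} and has ratio $\frac12$ with error $o(n^2t)$.

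The closest work in technique is that of Ene and Nguyen~\cite{en}. Improving on parallel versions of double greedy~\cite{cfk,env}, they reach ratio $\frac12-\delta$ in a constant expected number of query rounds, with no smoothness guarantee. Three of our ingredients have counterparts there: the double greedy inequality along straight paths (also derived by Quinn and Aggarwal~\cite{qa}), the geometric stopping time, and the case $\alpha=0$ of Lemma~\ref{lem:curv}. The new ingredients here are the randomly started paths, their boundary inequality, and the concave potential of bounded weight. Optimizing an auxiliary average of $f$ is the idea of non-oblivious local search~\cite{fw}.

Our sampler is a variant of the grid walk of~\cite{ak}, which was used for pure privacy in~\cite{bst}. Its Poisson acceptance rule is a standard device; see~\cite{ccdr} for its use with stochastic gradients.

\section{Conclusions}

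The optimal additive error of a $t$-smooth $\frac12$-approximation for unconstrained submodular maximization is $\Theta(nt)$, and it is attained in expected polynomial time. The result is asymptotic. Our constant $K$ is very large, and the running time is far from linear. Unlike that of \pdg, our likelihood has no product formula. Finding a practical algorithm with the same tradeoff remains open.

\appendix

\section{Proof of the Guarantees for \alg (Proposition~\ref{prop:main})}\label{app:gibbs}

In this appendix, $O(\cdot)$ hides only absolute constants that are independent of $\alpha$. For $v\in\cK$ let
\[
A(v)=\frac12\int_0^1s^\alpha\,\nabla F\big(s(\tfrac12+v)\big)\,ds,\qquad
B(v)=-\frac12\int_0^1s^\alpha\,\nabla F\big(1-s(\tfrac12-v)\big)\,ds .
\]
The gradients of $H(v,v')$ in its two arguments are $A(v)$ and $-B(v')$. Put
\[
G=A-B,\qquad C=A+B,\qquad D=C(0),\qquad \nD{q}^2=\textstyle\sum_iD_iq_i^2 .
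\]

\begin{lemma}\label{lem:curv}
Let $v,v'\in\cK$ and $q\in\R^n$. Then $0\le D/3\le C(v)\le4D$. The Jacobians $A'(v)$ and $B'(v)$ are symmetric, and the absolute values in row $i$ of either matrix sum to at most $26D_i$. Moreover,
\begin{equation}
\|q\,(A(v)-A(v'))\|_1\le26\,\nD{q}\nD{v-v'}, \label{eq:lip}
\end{equation}
and the same holds for $B$.
\end{lemma}

\begin{proof}
The vector $\delta(r)=\nabla F(r)-\nabla F(1-r)$ is non-negative for scalars $r\in[0,\frac12]$, and $D=\frac12\int_0^1s^\alpha\delta(s/2)\,ds$. Let
\[
x(s)=s(\tfrac12+v),\qquad y(s)=1-s(\tfrac12-v),\qquad c(s)=\nabla F(x(s))-\nabla F(y(s)),
\]
so that $C(v)=\frac12\int_0^1s^\alpha c(s)\,ds$. Since $s/6\le x(s)\le y(s)\le1-s/6$, we have $0\le c(s)\le\delta(s/6)$. Hence $C(v)\le3^{1+\alpha}D\le4D$. For $s\le\frac12$, the bounds $x(s)\le s$ and $y(s)\ge1-s$ give $c(s)\ge\delta(s)$. Hence $C(v)\ge2^{-1-\alpha}D\ge D/3$.

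The Jacobians are $A'(v)=\frac12\int_0^1 s^{1+\alpha}\nabla^2F(x(s))\,ds$ and $B'(v)=-\frac12\int_0^1 s^{1+\alpha}\nabla^2F(y(s))\,ds$. With entrywise absolute values,
\[
-c'(s)=|\nabla^2F(x(s))|\,(\tfrac12+v)+|\nabla^2F(y(s))|\,(\tfrac12-v).
\]
Since $\frac12\pm v\ge\frac16$ and $c(1)=0$, integration by parts gives
\[
\frac16\sum_k\big(|A'_{ik}(v)|+|B'_{ik}(v)|\big)\le-\frac12\int_0^1s^{1+\alpha}c_i'(s)\,ds=(1+\alpha)C_i(v)\le 4.2\,D_i .
\]
This proves the bound on the row sums. Finally, let $W$ be the average of $|A'|$ over the segment from $v'$ to $v$. The left side of~\eqref{eq:lip} is at most $\sum_{i,k}W_{ik}|q_i||v_k-v_k'|$. Cauchy--Schwarz and the symmetry of $W$ give~\eqref{eq:lip}. The proof for $B$ is the same.
\end{proof}

Write $\bar G=\E_\rho G(v_\rho)$ and $\bar C=\E_\rho C(v_\rho)$. Differentiating~\eqref{eq:phi} gives
\begin{equation}
\nabla\Phi_m(z)=\bar G+\alpha G(u)-2\beta z\,C^{(1)}-\tfrac1\alpha\, d\,C^{(2)}, \label{eq:grad}
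\end{equation}
where
\[
C^{(1)}=A(\tfrac m4+\alpha z^2)+B(\tfrac m4-\alpha z^2),\qquad C^{(2)}=A(\alpha d^2)+B(-\alpha d^2).
\]

\begin{lemma}\label{lem:concave}
If $\alpha$ is sufficiently small, every $\Phi_m$ is concave on $[-1,1]^n$.
\end{lemma}

\begin{proof}
The row sum bounds of Lemma~\ref{lem:curv} give $|C^{(1)}_i-D_i|=O(D_i)$ and $|C^{(2)}_i-D_i|=O(\alpha D_i)$. They also bound the Jacobians with respect to $z$. The absolute sum of row $i$ is $O(D_i)$ for $\bar G$ and $G(u)$, and $O(\alpha D_i)$ for $C^{(1)}$ and $C^{(2)}$. By~\eqref{eq:grad},
\[
\nabla^2\Phi_m(z)=-\tfrac1\alpha\operatorname{diag}(D)+R,
\]
where $R$ is symmetric and $\sum_k|R_{ik}|=O(D_i)$. Thus $q^\top Rq\le\sum_{i,k}|R_{ik}|q_i^2=O(\nD q^2)$. The first term dominates for small $\alpha$.
\end{proof}

The next lemma is the main step. Let $o_i=1$ for $i\in\opt$ and $o_i=-1$ otherwise. Let $U(m,z)=\E_\rho F(\frac12+v_\rho)$, which is the expected value of the output when the last round has center $m$ and sample $z$.

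\begin{lemma}\label{lem:round}
If $\alpha$ is sufficiently small, then for every $f\in\cF$ there is a vector $\ell$, independent of $m$ and $z$, such that for all $m\in[-\gamma,\gamma]^n$ and $z\in[-1,1]^n$,
\[
f(\opt)\le2U(m,z)+\tfrac12\ip{\nabla\Phi_m(z)}{o-z}+\ip{\ell}{z-m}+\tfrac1{4\alpha}\big(\nD m^2-\gamma\nD z^2\big).
\]
\end{lemma}

\begin{proof}
Write $(y\,|\,x)$ for the vector that equals $y$ on $\opt$ and $x$ elsewhere.

\medskip\noindent{\bfseries Step 1. Paths with a late start.}
Fix $\sigma\in(0,1]$. For $s\in[\sigma,1]$ let
\[
x(s)=\tfrac s2+\sigma u+(s-\sigma)\beta z=s(\tfrac12+v_{\sigma/s}),\qquad
y(s)=x(s)+1-s=1-s(\tfrac12-v_{\sigma/s}).
\]
Their velocities are $p$ and $-(1-p)$, where $p=\frac12+\beta z\in[0,1]^n$. Put $a=\nabla F(x)$, $b=-\nabla F(y)$ and
\[
\Lambda(s)=F(y\,|\,x)+\tfrac12\big(F(x)+F(y)\big).
\]
Then $\Lambda(1)=2F(\frac12+v_\sigma)$. Since $x\le(y\,|\,x)\le y$, we have $-b\le\nabla F(y\,|\,x)\le a$. Therefore
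\begin{align}
-\Lambda'(s)&\le\sum_{i\in\opt}(1-p_i)a_i+\sum_{i\notin\opt}p_ib_i-\tfrac12\ip pa-\tfrac12\ip{1-p}b\nonumber\\
&=\tfrac14\ip{a-b}{o-(1+\alpha)z}-\tfrac\beta2\ip{(a+b)z}{o}. \label{eq:bulk}
\end{align}
The equality holds in each coordinate, using $4\beta=1+\alpha$.

\medskip\noindent{\bfseries Step 2. The boundary inequality.}
Now take $s=\sigma$, so that $x=\sigma(\frac12+u)$ and $1-y=\sigma(\frac12-u)$. Since $\nabla F$ is non-increasing,
\begin{align*}
F(1\,|\,x)&\le F(y\,|\,x)+\sum_{i\in\opt}(1-y_i)a_i, &
F(1\,|\,y)&\le F(y)-\sum_{i\in\opt}(1-y_i)b_i,\\
F(y\,|\,0)&\le F(y\,|\,x)+\sum_{i\notin\opt}x_ib_i, &
F(x\,|\,0)&\le F(x)-\sum_{i\notin\opt}x_ia_i .
\end{align*}
Half the sum of the right sides is $\Lambda(\sigma)+\frac\sigma2\ip{a-b}{\frac o2-u}$.

To bound the left sides, fix an ordering of $\V$ that begins with $\opt$. Let $q_i$ be the gain of adding $i$ to the set of its predecessors. By submodularity, $f(S)\ge f(\emptyset)+\sum_{i\in S}q_i$, with equality for $S=\opt$ and $S=\V$. Hence $F(\xi)\ge f(\emptyset)+\ip q\xi$ on $[0,1]^n$. The four points on the left sum to $2\cdot\mathbf 1_{\opt}+1+2\sigma u$. Half the sum of the left sides is thus at least $f(\opt)+\frac12(f(\emptyset)+f(\V))+\sigma\ip qu$. As $f\ge0$, we obtain
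\begin{equation}
f(\opt)+\sigma\ip qu\le\Lambda(\sigma)+\tfrac\sigma2\ip{a(\sigma)-b(\sigma)}{\tfrac o2-u}. \label{eq:birth}
\end{equation}

\medskip\noindent{\bfseries Step 3. Averaging over the start.}
Bound $\Lambda(\sigma)=\Lambda(1)-\int_\sigma^1\Lambda'(s)\,ds$ by~\eqref{eq:bulk}, and average~\eqref{eq:birth} over $\sigma$ with density $\alpha\sigma^{\alpha-1}$. The average of $\frac\sigma2(a(\sigma)-b(\sigma))$ is $\alpha G(u)$. In the double integral, substitute $\sigma=\rho s$. This turns $\alpha\sigma^{\alpha-1}d\sigma\,ds$ on $\{\sigma\le s\}$ into $\alpha\rho^{\alpha-1}d\rho\;s^\alpha ds$ on $(0,1]^2$. Hence $\frac12(a-b)$ and $\frac12(a+b)$ integrate to $\bar G$ and $\bar C$, and
\[
f(\opt)+(\E\rho)\ip qu\le2U+\tfrac12\ip{\bar G}{o-(1+\alpha)z}-\beta\ip{\bar Cz}o+\alpha\ip{G(u)}{\tfrac o2-u}.
\]
With $\Gamma=\bar G+\alpha G(u)-2\beta z\bar C$, the right side equals
\begin{equation}
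2U+\tfrac12\ip\Gamma{o-z}-\beta\ip{\bar C}{z^2}+\tfrac\alpha2\ip{G(u)-\bar G}z-\alpha\ip{G(u)}u. \label{eq:avg}
\end{equation}

\medskip\noindent{\bfseries Step 4. Second-order errors.}
Let $\cE=\alpha\nD z^2+\nD z\nD d+\nD d^2$. Since $\nD{u-v_\rho}\le\nD z+\nD d$, Lemma~\ref{lem:curv} gives
\[
\beta\ip{\bar C}{z^2}\ge\tfrac1{12}\nD z^2,\qquad
\alpha|\ip{G(u)-\bar G}z|=O(\cE),\qquad
|\ip{G(u)-G(0)}u|=O(\cE).
\]
By~\eqref{eq:grad},
\begin{equation}
\Gamma=\nabla\Phi_m(z)+\tfrac1\alpha Dd+2\beta z\,(C^{(1)}-\bar C)+\tfrac1\alpha d\,(C^{(2)}-D). \label{eq:field}
\end{equation}
The arguments of $A$ and $B$ in $C^{(1)}$ differ from those in $C(v_\rho)$ by
\[
\tfrac m4\pm\alpha z^2-v_\rho=(\rho\beta-\tfrac\alpha4)z-(\tfrac14+\tfrac\rho8)d\pm\alpha z^2 .
\]
As $\E\rho\le\alpha$ and $\nD{z^2}\le\nD z$, this vector has expected seminorm $O(\alpha\nD z+\nD d)$. Also $\nD{\alpha d^2}\le3\alpha\nD d$. By~\eqref{eq:lip}, the last two terms of~\eqref{eq:field} therefore have $\ell_1$-norm $O(\cE)$.

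Insert these estimates into~\eqref{eq:avg}, using $\|o-z\|_\infty\le2$ and $-2\ip{Dd}z=\nD m^2-\nD z^2-\nD d^2$. Set
\[
\ell=\tfrac1{2\alpha}Do-\tfrac18\big((\E\rho)\,q+\alpha G(0)\big).
\]
We obtain the claimed inequality with the additional term
\[
\big(\tfrac\alpha4-\tfrac1{12}\big)\nD z^2-\tfrac1{4\alpha}\nD d^2+c_0\,\cE
\]
on its right side, where $c_0$ is an absolute constant. Now $c_0\nD z\nD d\le\frac1{24}\nD z^2+6c_0^2\nD d^2$. The additional term is thus non-positive once $\alpha(c_0+\frac14)\le\frac1{24}$ and $4\alpha(6c_0^2+c_0)\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Log-concavity is Lemma~\ref{lem:concave}.

For smoothness, let $\Delta=\|f-f'\|_\infty$. Replacing $f$ by $f'$ changes $H$ by at most $\Delta/\alpha$. It therefore changes $\Phi_m$ by at most
\[
\Big(8+8\alpha+\frac\beta\alpha+\frac1{2\alpha^2}\Big)\frac\Delta\alpha\le\frac\Delta{\alpha^3}.
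\]
The conditional log-density of $z_j$, including its normalization, changes by at most $2\Delta/(\alpha^3t_j)=\Delta/(j(j+1)t)$. These bounds sum to at most $\Delta/t$. No other step depends on $f$, so~\eqref{eq:smooth} follows.

For accuracy, let $\pi\propto e^{\Phi_m/t_j}$ on $[-1,1]^n$. The factor $o_i-z_i$ is non-positive at $z_i=1$ and non-negative at $z_i=-1$. Hence $\int\partial_i\big((o_i-z_i)\pi(z)\big)\,dz\le0$. Expanding and summing over $i$ gives
\[
\E_{z\sim\pi}\ip{\nabla\Phi_m(z)}{o-z}\le nt_j .
\]
Generate the infinite sequence $z_1,z_2,\dots$ independently of $J$. Apply Lemma~\ref{lem:round} to $(m_j,z_j)$, multiply by $w_j$, and sum over $j$. Since $m_1=0$ and
\[
w_{j+1}m_{j+1}=w_jz_j,\qquad w_{j+1}\nD{m_{j+1}}^2=\gamma w_j\nD{z_j}^2,
\]
the last two terms of the lemma sum to zero. Taking expectations gives $f(\opt)\le2\E f(X)+\frac n2\E t_J$. Finally, $\E[J(J+1)]=2\gamma^2/\alpha^4$, so $\E t_J=4\gamma^2t/\alpha^7$.
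\end{proof}

\section{Proof of the Polynomial-Time Guarantee (Theorem~\ref{thm:main})}\label{app:impl}

From now on $\alpha$ is fixed, $\Delta=\|f-f'\|_\infty$, and $P_f$ is the output law of \alg. We use two standard results.
\begin{itemize}
\item \emph{Isoperimetry}~\cite{ls}. Let $\pi$ be a log-concave density on a convex body of diameter $L$, partitioned into measurable sets $S_1,S_2,S_3$. Then $\pi(S_3)\ge\frac2L\operatorname{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}$.
\item \emph{Cheeger's inequality}~\cite{sj}. A finite reversible Markov chain with conductance $\phi$ has spectral gap at least $\phi^2/2$.
\end{itemize}
We first treat bounded functions.

\begin{lemma}\label{lem:bounded}
Let $M\ge t$ and $\cF_M=\{f\in\cF:\|f\|_\infty\le M\}$. There is an algorithm with expected running time $\operatorname{poly}(n,M/t)$ whose output probabilities $\tilde P_f(S)$ are positive and continuously differentiable on $\cF_M$. For $f,f'\in\cF_M$, it satisfies
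\[
|\log\tilde P_f(S)-\log\tilde P_{f'}(S)|\le2\Delta/t\qquad\text{and}\qquad \E f(X)\ge\tfrac12f(\opt)-O(nt).
\]
\end{lemma}

\begin{proof}
We replace each draw of $z_j$ by a Markov chain. Fix $j$ and $m$, and let $\psi=\Phi_m/t_j$ and $\pi=\pi_f\propto e^\psi$. All bounds below are uniform in $j$ and $m$.

\medskip\noindent{\bfseries Step 1. The chain.}
By~\eqref{eq:grad}, $\partial_i\psi(z)$ is a signed average of differences $f(S+i)-f(S-i)$. Its total absolute weight is at most $(1+\alpha+2\beta+3/\alpha)/t_j\le1/t$. Sampling $\rho$, $s$ and $S$ in each term gives an unbiased estimate from $O(1)$ evaluations. This estimate is linear in $f$ and has absolute value at most $2\|f\|_\infty/t$.

Divide $[-1,1]^n$ into cubic cells of side $h=2/\lceil8nM/t\rceil$. Write $c\sim c'$ if two cells coincide or share a facet. Points $z\in c$ and $z'\in c'$ then satisfy $\|z-z'\|_1\le2nh\le t/(2M)$. Estimating $\ip{\nabla\psi}{z'-z}$ at a uniform point of the segment between them gives a random variable $\xi$, linear in $f$, with
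\[
\E\xi=\psi(z')-\psi(z),\qquad|\xi|\le\|f\|_\infty/M\le1 .
\]
In particular, $\pi$ varies by a factor of at most $e$ on $c\cup c'$.

The chain $Q_f$ stays in place with probability $\frac12$. Otherwise it chooses uniformly among the current cell and its $2n$ neighbors, and stays in place if the chosen cell lies outside the cube. It proposes a uniform point $z'$ of that cell and accepts it with probability
\[
\exp\big(\tfrac12(\psi(z')-\psi(z)-1)\big)\in[e^{-1},1].
\]
To realize this probability exactly, draw a $\mathrm{Poisson}(1)$ number of independent copies of $\xi$. For each copy, toss a coin with success probability $(1+\xi)/2$, and accept if all coins succeed. The chain is reversible with respect to $\pi$, and a step takes expected time $\operatorname{poly}(n)$.

\medskip\noindent{\bfseries Step 2. Mixing.}
Let $Z$ be a union of cells. By isoperimetry, the integral of $\pi$ over the facets separating $Z$ from the other cells is at least $\min\{\pi(Z),1-\pi(Z)\}/\sqrt n$. A facet between $c$ and $c'$ contributes at most $e\min\{\pi(c),\pi(c')\}/h$. Consider the reversible chain on cells with stationary law $\pi$ and edge flows $\min\{\pi(c),\pi(c')\}/(2n)$. It has conductance $\Omega(h/n^{3/2})$, and hence spectral gap $\Omega(h^2/n^3)$.

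For $z\in c$ and $z'\in c'\sim c$, the transition density of $Q_f$ is $\Omega(1/n)\cdot\pi(z')/\pi(c')$. Let $\varphi\in L^2(\pi)$ have conditional mean $\bar\varphi_c$ and conditional variance $\Var_c\varphi$ on cell $c$. The Dirichlet form of $Q_f$ at $\varphi$ is at least
\[
\Omega(1/n)\sum_{c\sim c'}\pi(c)\big(\Var_c\varphi+(\bar\varphi_c-\bar\varphi_{c'})^2\big)\ge\Omega(h^2/n^3)\Var_\pi\varphi,
\]
by the gap of the cell chain and the law of total variance. So the lazy chain $Q_f$ has spectral gap $\Omega(h^2/n^3)$.

From any point, a step is accepted with probability $\Omega(1/n)$. The position after the first acceptance has density $O(nh^{-n})$, whereas $\pi\ge2^{-n}e^{-4nM/t}$. For $\zeta\in(0,1)$, some $T=\operatorname{poly}(n,M/t)\log(2/\zeta)$ therefore gives $\sup_z\|Q_f^T(z,\cdot)-\pi_f\|_1\le\zeta$ for all $f\in\cF_M$. Consequently,
\begin{equation}
\|\mu Q_f^T\|_1\le\zeta\|\mu\|_1\quad\text{for every signed measure $\mu$ of total mass zero.} \label{eq:contract}
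\end{equation}

\medskip\noindent{\bfseries Step 3. The sampling error is Lipschitz.}
Run the chain for $2T$ steps from the uniform law $\mu_0$. The error $E_f=\mu_0Q_f^{2T}-\pi_f$ satisfies $\|E_f\|_1\le\zeta$ and
\[
E_f-E_{f'}=(\pi_{f'}-\pi_f)Q_f^{2T}+\sum_{k=0}^{2T-1}(\mu_0-\pi_{f'})\,Q_{f'}^k\,(Q_f-Q_{f'})\,Q_f^{2T-1-k}.
\]
The log-densities of $\pi_f$ and $\pi_{f'}$ differ by at most $\Delta/t$, so $\|\pi_f-\pi_{f'}\|_1\le2\Delta/t$. The acceptance probabilities differ by at most $\Delta/(2M)$. Thus $Q_f-Q_{f'}$ has operator norm at most $\Delta/M\le\Delta/t$, and it produces measures of mass zero. In each summand, either $k\ge T$ or $2T-1-k\ge T$, so~\eqref{eq:contract} applies. With $\eta=6T\zeta$ we get
\[
\|E_f\|_1\le\eta,\qquad\|E_f-E_{f'}\|_1\le\eta\Delta/t .
\]
Choose $\zeta$ so that $\eta':=3\eta\,\E J^2\le\min\{6^{-n}/4,\ t/M\}$. This keeps $T$ polynomial in $n$ and $M/t$.

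\medskip\noindent{\bfseries Step 4. Combining the rounds.}
Given $J$, replace the exact draws by the chains one round at a time. This writes the difference of the output laws as a sum of $J$ terms. Each term is a composition of one error kernel with $J-1$ exact or approximate sampling kernels, followed by the final rounding. Each sampling kernel changes by at most $3\Delta/t$ in operator norm when $f$ is replaced by $f'$. So each term has norm at most $\eta$ and changes by at most $3J\eta\Delta/t$. Averaging over $J$ shows that $R_f=\tilde P_f-P_f$ satisfies
\[
\|R_f\|_1\le\eta',\qquad\|R_f-R_{f'}\|_1\le\eta'\Delta/t .
\]
In particular, the expected value of the output changes by at most $\eta'M\le t$.

The inclusion probabilities in \alg lie in $[\frac16,\frac56]$, so $P_f(S)\ge6^{-n}$. Together with~\eqref{eq:smooth}, this gives $|1/P_f(S)-1/P_{f'}(S)|\le6^n\Delta/t$. Hence $r_f=R_f(S)/P_f(S)$ satisfies $|r_f|\le\frac14$ and $|r_f-r_{f'}|\le\Delta/(2t)$. Since $\tilde P_f(S)=P_f(S)(1+r_f)$, positivity and the Lipschitz bound follow.

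Finally, the acceptance probabilities are smooth in $f$, with uniformly bounded first and second derivatives on $\cF_M$. Given $J$, each output probability is therefore continuously differentiable, with derivative of norm at most $2TJ/M$. As $\E J<\infty$, the average over $J$ is continuously differentiable too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to construct a $\frac t6$-smooth algorithm with error $O(nt)$, and then replace $t$ by $6t$. Let $\kappa(f)=\sum_{|S|\le1}f(S)$. Non-negative submodular functions are subadditive, so $f(\opt)\le\kappa(f)\le(n+1)f(\opt)$. Put
\[
M=16n^{10}t,\qquad\chi(f)=(1-n^{-4})\max\{0,\,1-\kappa(f)/M\}^{n+1}.
\]
Note that $\chi(f)>0$ implies $f\in\cF_M$. Generate $n+2$ independent candidates:
\begin{itemize}
\itemsep0em
\item With probability $\chi(f)$, let $X^0$ be the output of Lemma~\ref{lem:bounded}. Otherwise let $X^0$ be a uniformly random set.
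\item For each $i\in\V$, run \pdg with link $g_4$ and $\tau=4n^2t$ on the function $S\mapsto f(S+i)$ over $\V-i$. Add $i$ to the result to obtain $X^i$.
\item Let $X^{n+1}=\emptyset$.
\end{itemize}
Return $X^k$ with probability proportional to $e^{f(X^k)/t}$. The expected running time is polynomial in $n$.

\medskip\noindent{\bfseries Smoothness.}
Fix $S$. The probability that $X^0=S$ is $P^0=\chi\tilde P+(1-\chi)2^{-n}$. It is at least $\chi\tilde P+n^{-4}2^{-n}$. It is continuously differentiable on $\cF$, because $\chi$ and its derivative vanish where $\kappa\ge M$. Differentiate along the segment from $f$ to $f'$, parameterized by $[0,1]$. We have $|\dot\kappa|\le(n+1)\Delta$, and $y^n\le2y^{n+1}+2^{-n}$ for $y\in[0,1]$. Hence $|\dot\chi|\le4n^2(2\chi+2^{-n})\Delta/M$. Where $\kappa<M$, it follows that
\[
|\dot P^0|\le\frac{2\Delta}t\chi\tilde P+|\dot\chi|(\tilde P+2^{-n})
\le\frac{2\Delta}tP^0+\frac{4n^2\Delta}M\big(2\chi\tilde P+4\cdot2^{-n}\big)
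\le\Big(\frac2t+\frac{16n^6}M\Big)\Delta P^0 .
\]
Elsewhere $\dot P^0=0$. So $\log P^0$ changes by at most $3\Delta/t$. The log-likelihoods of the $n$ runs of \pdg change by at most $n\cdot4n\Delta/\tau=\Delta/t$ in total. That of the final selection changes by at most $2\Delta/t$. All these probabilities are continuously differentiable. Every set is returned with positive probability, so the algorithm is $\frac t6$-smooth.

\medskip\noindent{\bfseries Accuracy.}
The final selection maximizes expected value plus $t$ times entropy. Hence $\E f(X)\ge\max_k\E f(X^k)-t\log(n+2)$, and it remains to find one good candidate.
\begin{itemize}
\item {\bfseries Case 1. $f(\opt)\le8n^4t$.} Then $\kappa/M\le n^{-5}$, so $1-\chi\le3n^{-4}$. Using the uniform set with probability $1-\chi$ loses at most $(1-\chi)f(\opt)\le24t$. By Lemma~\ref{lem:bounded}, $\E f(X^0)\ge\frac12f(\opt)-O(nt)$.

\item {\bfseries Case 2. $f(\opt)>8n^4t$.} If $\opt=\emptyset$, then $X^{n+1}$ is optimal. Otherwise, subadditivity gives an item $i\in\opt$ with $f(\{i\})\ge f(\opt)/n$. We use the telescoped inequality in~\cite[Appendix~A]{tsk}, keeping its two endpoint terms. It states that for a non-negative submodular function $\hat f$ on a ground set $\hat\V$, the output $\hat X$ of \pdg with link $g_4$ satisfies
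\[
\E\hat f(\hat X)\ge\tfrac12\max\hat f+\tfrac14\big(\hat f(\emptyset)+\hat f(\hat\V)\big)-\tfrac{\log2}2|\hat\V|\tau .
\]
For $\hat f(S)=f(S+i)$ this gives
\[
\E f(X^i)\ge\tfrac12f(\opt)+\tfrac1{4n}f(\opt)-2n^3t\ge\tfrac12f(\opt).\qedhere
\]
\end{itemize}
\end{proof}

\section{Proofs of the Lower Bounds (Theorems~\ref{thm:lower} and~\ref{thm:pdg})}\label{app:lower}

A set \emph{cuts} an arc if it contains the tail and not the head. The total weight of the cut arcs of a directed graph is a function in $\cF$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition~\eqref{eq:smooth} implies $\mathrm{TV}(P_f,P_{f'})\le1-e^{-\Delta/t}\le\Delta/t$, so we assume only the weaker condition. Take $k=\lfloor n/3\rfloor$ disjoint triples of items. In each triple, independently choose one of the six possible arcs uniformly, and give it weight $w=t/12$. The cut function $f$ has $f(\opt)=kw$.

Fix a triple and let $f'$ be obtained by deleting its arc. The output on $f'$ is independent of that arc, and any set cuts at most two of the six possible arcs. So this output cuts the arc with probability at most $\frac13$. Since $\|f-f'\|_\infty=w$, the output on $f$ cuts it with probability at most $\frac13+\frac wt=\frac5{12}$. Summing over the triples shows that some choice of arcs has
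\[
\E f(X)\le\tfrac5{12}kw=\tfrac12f(\opt)-kt/144 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pdg}]
Let $\tau$ be the temperature. For $\lambda\ge0$, the function $f_\lambda(S)=\lambda\,\mathbf 1_{S\ne\V}$ belongs to $\cF$. In the run that returns $\V$, every decision has $a\le0$ and $b=\lambda$. Both links increase with $a$, so $\V$ is returned with probability at most $g(0,\lambda)^n$, with equality at $\lambda=0$. The derivative of $\log g(0,\lambda)$ at zero is $-1/(2\tau)$ for $g_3$ and $-1/(4\tau\log2)$ for $g_4$. Both are at most $-1/(3\tau)$. Thus~\eqref{eq:smooth} forces $\tau\ge nt/3$.

Now let $f$ be the cut function of $\lfloor n/2\rfloor$ disjoint arcs of weight $w=\tau/10$. All gains satisfy $|a|,|b|\le w$. Recall that $g(0,0)=\frac12$, and that the partial derivatives of $\log g$ and $\log(1-g)$ are bounded by $1/\tau$. Either outcome of any decision therefore has conditional probability at most $\frac12e^{1/5}$. So each arc is cut with probability at most $\frac14e^{2/5}<\frac38$, and
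\[
\tfrac12f(\opt)-\E f(X)\ge\lfloor n/2\rfloor\,w/8\ge\lfloor n/2\rfloor\,nt/240 .\qedhere
\]
\end{proof}

\end{document}
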